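# Early-Stopped IMPL: The Sharp Error Tolerance of a Diffusion-based BBO Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Minimization Policy Learning (IMPL) solves black-box optimization (BBO) problems by repeatedly fitting a generative model to an exponential tilt of its own output. Its known guarantee needs a total variation error of at most order $\alpha^{d}$ per round to reach accuracy $\alpha$ in dimension $d$, and it counts the early stopping of the diffusion sampler as part of this error. We ask how much error IMPL can absorb when early stopping is treated as part of the update. For $M$-smooth, possibly non-convex objectives with slope at least $g$, and tilt parameter $\lambda$, the answer is
$$\frac{\lambda g^2}{Md}\,u^{1/3}e^{-\Theta(u)},$$
where $u$ is the rescaled early stopping time. The upper and lower bounds match up to universal constants and a term exponentially small in $d$. Under a local Polyak–Łojasiewicz condition, the best stopping time makes the tolerance linear in $\alpha$. Smoothness is essential: for one convex Lipschitz objective, exponentially small errors can stall IMPL forever at every fixed stopping time.

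## I. Introduction

A diffusion model can be turned into an optimizer by retraining it on its own samples, with larger weights on the better ones. Hu and Li [1] develop this idea for parameterized BBO families $f(x;\xi)$. Their framework IMPL learns policies $\pi_1,\dots,\pi_H$, where $\pi_h$ is within total variation distance $\varepsilon_h$ of the distribution proportional to $\pi_{h-1}e^{-\lambda f}$. Their algorithm D-IMPL performs each update with a denoising diffusion probabilistic model (DDPM).

For Lipschitz objectives and large enough $H$, their guarantee is that $\pi_H$ is $\alpha$-optimal with probability $1-\delta$ when
$$\varepsilon_h<\frac{C_0\,\alpha^{d}}{8H}\,e^{-\lambda\alpha(H-h)}\,\delta .$$
Here $C_0\alpha^d$ is the relative volume of a ball of radius proportional to $\alpha$. A requirement of this kind is forced by their error model. One small error can erase all near-optimal points, and tilting never brings them back.

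A DDPM, however, stops its backward process at a time $t_0>0$, so it approximates a Gaussian smoothing of its target. Smoothing can restore erased points, but it also raises the objective. This suggests a question: *as a function of the early stopping time, how large may the learning error be?*

We answer it with three results.

- **The tolerance curve.** For smooth objectives, the tolerance grows like $t_0^{1/3}$, peaks at order $\lambda g^2/(Md)$, and then decays exponentially in $t_0$. The initial policy only has to cover a basin around the minimizers (Theorem 1).
- **Sharpness.** Above this curve, errors can keep the success probability below $2^{-d}$ in every round, even for a convex objective and a uniform initial policy (Theorem 2). On a quadratic, varying $t_0$ between rounds does not raise the peak (Proposition 4).
- **Necessity of smoothness.** For a convex Lipschitz objective, the tolerance is exponentially small in $d$ for every $t_0$ (Theorem 2 with $M=\infty$).

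Section II gives the setting and Section III the update. Section IV states the results, and Section V applies them to examples. The main proofs are in the Appendix.

### A. Related Work

Iterated retraining on curated or reward-weighted samples is analyzed in [2], [3], and a single tilt learned by a DDPM in [4]. Khelifa, Turner and Venkataramanan [5] characterize the collapse of recursively trained, early-stopped diffusion models when there is no tilt. Gaussian perturbations drive zeroth-order and sampling-based optimizers [6], [7], including one that withstands corrupted function values [8]. In those methods the sampling distribution is known exactly.

The error-free version of our update is a Feynman–Kac flow [9]. Time-uniform error bounds for such flows, as in [10], use mixing conditions to show that a perturbed run stays close to the exact one. Our argument does not compare the two runs, and it needs no mixing between the components of the minimizer set.

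Apart from [1], the closest work comes from population dynamics. Thresholds in the balance of mutation and selection are classical; see [11] for a runtime analysis. Tsimring, Levine and Kessler [12] and Brunet and Derrida [13] showed that a small cutoff controls the speed of a traveling front; see also [14]. The shape of our curve can be guessed by equating the one-dimensional front speed of [12], [14], at population size $1/\varepsilon$, with the drift caused by curvature. To our knowledge, no matching bounds were known for worst-case total variation errors on $d$-dimensional objectives.

We borrow two devices: barriers built from a signed distance [15], and approximate eigenvectors built by summing an orbit.

## II. Settings

We consider objectives $f(\cdot;\xi):\mathbb R^d\to\mathbb R$ with finite infimum $f^\star(\xi)$. There are no hard constraints, since Gaussian noise leaves every bounded set. As in [1], the error is bounded for each $\xi$ separately. We therefore fix $\xi$ and omit it. The tuning below depends only on the constants in the assumptions, so one tuning serves any family that shares them.

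Let $L_a=\{x: f(x)\le f^\star+a\}$. Given $\alpha>0$ and $\delta\in(0,1/2]$, the goal is $\pi_H(L_\alpha)\ge1-\delta$. We assume $\lambda\alpha\le1$ throughout, which is the regime of mild tilts that motivates iterating.

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $M$-Lipschitz.

**Assumption 2 (Basin).** There are $g>0$, $D\ge\alpha$ and $p\in(0,1]$ such that $\pi_0(L_D)\ge p$, and
$$\|\nabla f(x)\|\ge g\quad\text{whenever}\quad \alpha/20\le f(x)-f^\star\le 10D .$$

The minimizer set may be disconnected or a manifold. Saddles and local minima are allowed above level $f^\star+10D$.

Assumption 1 gives $\|\nabla f\|^2\le 2M(f-f^\star)$. We exclude the trivial case in which $f-f^\star<\alpha/20$ everywhere, and hence $g^2\le M\alpha/10$.

### A. Auxiliary Definitions

We use $d_{\rm TV}(\pi,\pi')=\sup_E|\pi(E)-\pi'(E)|$, and $\mathbb B(x,r)$ denotes a closed ball. The letters $c,C,d_0$ denote positive universal constants, which may differ between statements and are not optimized. For a noise level $\sigma\ge0$, define
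$$\varepsilon_\star=\frac{\lambda g^2}{Md},\qquad u=\frac{(Md)^3}{\lambda g^4}\,\sigma^2,\qquad \gamma=(\lambda g\sigma)^{2/3}=\varepsilon_\star u^{1/3}.$$
These quantities satisfy
$$\varepsilon_\star\le\frac{\lambda\alpha}{10d},\qquad \frac{Md\sigma^2}{\alpha}=\frac{u\varepsilon_\star^2}{\lambda\alpha}\le\frac{u\varepsilon_\star}{10d}.\tag{1}$$

## III. Algorithm Design

### A. Early Stopping as Part of the Update

The target in round $h$ is
$$\nu_h=\frac{e^{-\lambda f}\,\pi_{h-1}}{Z(\pi_{h-1})},\qquad Z(\pi)=\int e^{-\lambda f}\,d\pi .$$
Under the Ornstein–Uhlenbeck schedule of [1], a DDPM stopped at time $t_0$ approximates the law of $e^{-t_0}x+\sqrt{1-e^{-2t_0}}\,\omega$, where $x\sim\nu_h$ and $\omega\sim\mathcal N(0,I)$. Standard sampling guarantees bound the distance to exactly this law [16].

Multiplying the output by $e^{t_0}$ turns that law into
$$\Phi\pi_{h-1}:=\nu_h*\mathcal N(0,\sigma^2I),\qquad \sigma^2=e^{2t_0}-1 .$$
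This rescaling is our only change to the update, and it needs no further queries. For small $t_0$, the parameter $u$ is essentially proportional to $t_0$.

**Definition.** An *$\varepsilon$-run* is any sequence of distributions starting at $\pi_0$ with $d_{\rm TV}(\pi_h,\Phi\pi_{h-1})\le\varepsilon$ for all $h\ge1$.

### B. The Role of the Noise

Setting $\sigma=0$ recovers the error model of [1]. In that model, if $\varepsilon\ge\nu_1(L_\alpha)$, the first error can remove all mass from $L_\alpha$, and exact updates then keep $\pi_h(L_\alpha)=0$. For a strongly convex quadratic and a uniform $\pi_0$, an error of size $O(\alpha^{d/2})$ suffices.

The following heuristic explains the scales for $\sigma>0$. In $t$ rounds, noise spreads the objective values by $g\sigma\sqrt t$, and tilting turns this spread into log-weight differences of size $\lambda g\sigma t^{3/2}=(\gamma t)^{3/2}$. Selection therefore needs about $1/\gamma$ rounds to act. Errors much larger than $\gamma$ can replace the whole policy in that time.

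When selection does act, it gains about $\gamma^2/\lambda$ per round, while curvature costs about $Md\sigma^2$. The two balance at $u=1$.

## IV. Theoretical Analysis

We begin with the guarantee. Put
$$\varepsilon_0=\min\big\{\lambda\alpha\delta,\ p\min\{1,\lambda D\}\big\}.$$

**Theorem 1 (Concentration of Early-Stopped IMPL).** *Under Assumptions 1 and 2, suppose that*
$$0<u\le cd,\qquad \varepsilon\le c\,\varepsilon_\star u^{1/3}e^{-Cu},\qquad \varepsilon+\frac{Md\sigma^2}{\alpha}\le c\,\varepsilon_0 .\tag{2}$$
*Then every $\varepsilon$-run satisfies $\pi_H(L_\alpha)\ge1-\delta$ for all*
$$H\ge C\left(\frac{\lambda D}{\gamma^2}+\frac{u+\log\frac{2}{p\delta}}{\lambda\alpha}\right).$$

*Proof.* See Appendix B. ∎

By (1), the third condition in (2) follows from the first two when $\varepsilon_0\ge2\varepsilon_\star$.

For the converse, write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$ and $\ell=g/M$, and define
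$$f(x)=g\big(\phi(|x_1|)+\phi(\|x'\|)\big),\qquad
\phi(s)=\begin{cases}s^2/(2\ell),&s<\ell,\\ s-\ell/2,&s\ge\ell.\end{cases}\tag{3}$$
This objective is convex, $\sqrt2g$-Lipschitz and $M$-smooth. It has $\|\nabla f\|\ge g$ wherever $f\ge g^2/M$. We also allow $M=\infty$, which gives $f(x)=g(|x_1|+\|x'\|)$.

**Theorem 2 (Failure above the Curve).** *Let $d\ge d_0$ and $20g^2/\alpha\le M\le\infty$. Let $f$ be given by (3), and let $\pi_0$ be uniform on $\mathbb B(0,R)$ with $R\ge32\alpha/g$. The following hold for every $\sigma\ge0$.*

*(a) Suppose that*
$$\varepsilon\ge C\,\varepsilon_\star u^{1/3}e^{-cu}+C\lambda\alpha\, e^{-cd},$$
*where the first term is zero if $M=\infty$. Then some $\varepsilon$-run has $\pi_h(L_\alpha)\le2^{-d}$ for all $h$.*

*(b) If $\delta\le c$ and $\varepsilon\ge C\lambda\alpha\delta$, then for every $H$ some $\varepsilon$-run has $\pi_H(L_\alpha)<1-\delta$.*

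*Proof.* See Appendix C. ∎

Let $\mathrm{tol}(\sigma)$ be the supremum of all $\varepsilon$ with the following property: for some $H$, every $\varepsilon$-run on every pair $(f,\pi_0)$ satisfying Assumptions 1 and 2 has $\pi_H(L_\alpha)\ge1-\delta$.

**Corollary 3 (Tolerance of IMPL).** *Let $d\ge d_0$, $p=1$, $D\ge46\alpha$ and $M\alpha/g^2\ge20$. If $\delta\ge1/d$ and $0<u\le cd$, then*
$$c\,\varepsilon_\star u^{1/3}e^{-Cu}\ \le\ \mathrm{tol}(\sigma)\ \le\ C\,\varepsilon_\star u^{1/3}e^{-cu}+C\lambda\alpha\, e^{-cd}.$$
*For every $\delta\le1/2$, if $M\alpha/g^2\le e^{cd}$, then*
$$\sup_{\sigma\ge0}\mathrm{tol}(\sigma)=\Theta\Big(\lambda\min\Big\{\alpha\delta,\ \frac{g^2}{Md}\Big\}\Big).$$

*Proof.* For $R=32\alpha/g$, the pair in Theorem 2 satisfies both assumptions. This gives the upper bounds, since $u^{1/3}e^{-cu}$ is bounded and, under the last hypothesis with a small enough constant, the additive term is $O(\varepsilon_\star)$.

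Here $\varepsilon_0=\lambda\alpha\delta$, which exceeds $2\varepsilon_\star$ when $\delta\ge1/d$. Theorem 1 thus gives the first lower bound. For the second, apply it with $u=c\min\{1,\varepsilon_0/\varepsilon_\star\}^3$ and use (1). ∎

Finally, we allow a different noise level $\sigma_h$ in each round. The quadratic below satisfies the slope condition with $g^2=M\alpha/10$, so its $\varepsilon_\star$ equals $\lambda\alpha/(10d)$.

**Proposition 4 (Noise Schedules).** *Let $d\ge d_0$, let $f(x)=M\|x\|^2/2$, and let $\pi_0$ be uniform on $L_{8\alpha}$. If $\varepsilon\ge300\lambda\alpha/d$, there is a rule for choosing the errors under which $\pi_h(L_\alpha)\le2^{-(d-2)/4}$ for all $h\ge1$. The rule works for every sequence $\sigma_h\ge0$, even an adaptively chosen one.*

*Proof.* See Appendix D. ∎

## V. Examples

**Multi-modal Landscapes.** Suppose $f$ is $M$-smooth and satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\mu(f-f^\star)$ on $L_{10D}$. This covers the test functions `trig` and `quad-lin` of [1], for suitable $D$. We may take $g^2=\mu\alpha/10$. With $u=c\min\{1,\varepsilon_0/\varepsilon_\star\}^3$, Theorem 1 tolerates errors of order
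$$\min\Big\{\frac{\lambda\alpha\mu}{Md},\ \lambda\alpha\delta,\ p\min\{1,\lambda D\}\Big\}.$$
The last term does not depend on $\alpha$, so the tolerance is linear in $\alpha$ as $\alpha\to0$. The price is $O(\alpha^{-2})$ rounds, compared with $\widetilde O(\alpha^{-1})$ in [1].

**Convex Objectives.** Suppose $f$ is convex and $M$-smooth, $\pi_0(L_D)=1$, and $L_{10D}$ has diameter at most $R$. Convexity allows $g=\alpha/(20R)$. Errors of order $\lambda\min\{\alpha\delta,\alpha^2/(MR^2d)\}$ are then tolerated, with no exponential dependence on $d$. By Theorem 2, this conclusion fails if smoothness is dropped.

## VI. Conclusion

Early stopping lets IMPL recover from errors that would otherwise be permanent, and the best stopping time for doing so is of order $\lambda g^4/(Md)^3$. Our lower bounds concern worst-case errors. They limit what a total variation guarantee can certify, and they do not assert that a trained DDPM makes such errors. We have not treated hard constraints or the division of mass among minimizers. Whether Theorem 2 extends to all noise schedules remains open.

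## Appendix

We normalize $f^\star=0$ and write $\pi(\psi)=\int\psi\,d\pi$ and $P\psi(x)=\mathbb E\,\psi(x+\sigma\omega)$, with $\omega\sim\mathcal N(0,I)$. If $\psi$ takes values in an interval of length $B$, every $\varepsilon$-run satisfies
$$|\pi_h(\psi)-\nu_h(P\psi)|\le B\varepsilon.\tag{4}$$

### A. A Technical Lemma on the Signed Distance

Let $\ell=g/M$ and $b_\theta(x)=\operatorname{sign}(f(x)-\theta)\operatorname{dist}(x,\{f=\theta\})$.

**Lemma 5.** *Under Assumptions 1 and 2, let $\alpha/10\le\theta'\le\theta\le9D$. Then:*

*(a) $|f(x)-\theta|\ge\min\{g|b_\theta(x)|,\ \alpha/20\}$.*

*(b) $b_{\theta'}\le b_\theta+(\theta-\theta')/g$.*

*(c) For each $x$ there is a unit vector $n$ such that, for all $z$,*
$$b_\theta(x+z)\le\max\{b_\theta(x),-\ell/4\}+\langle n,z\rangle+4\|z\|^2/\ell .$$

*Proof.* While $f\in[\alpha/20,10D]$, the flow $\dot x=\pm\nabla f/\|\nabla f\|^2$ changes $f$ at unit rate and has speed at most $1/g$. So every level in this band is attained, and a point at level $s$ lies within $|s-s'|/g$ of any other level $s'$ in the band. This proves (a).

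For (b), put $e_0=(\theta-\theta')/g$. If $f(x)\ge\theta$, the flow gives $|b_{\theta'}|\le|b_\theta|+e_0$. If $f(x)\le\theta'$, it gives $|b_\theta|\le|b_{\theta'}|+e_0$. Otherwise it gives $|b_\theta|+|b_{\theta'}|\le e_0$. Each of these is (b) in its case.

For (c), note that $f$ has no critical point at level $\theta$. Hence any ball $\mathbb B(o,\rho)\subset L_\theta$ has its interior in $\{f<\theta\}$, which implies $b_\theta\le\|\cdot-o\|-\rho$. We also use
$$\|sn+z\|\le s+\langle n,z\rangle+\|z\|^2/(2s)\qquad(s>0).$$

Suppose first that $b_\theta(x)\ge-\ell/2$. Let $y$ be a nearest point of $\{f=\theta\}$ and let $n=\nabla f(y)/\|\nabla f(y)\|$, so that $x=y+b_\theta(x)n$. If $y+z\in\mathbb B(y-\ell n,\ell)$, then $\langle n,z\rangle\le-\|z\|^2/(2\ell)$, and
$$f(y+z)\le\theta-g\|z\|^2/(2\ell)+M\|z\|^2/2=\theta.$$
So this ball lies in $L_\theta$, and (c) follows with $s=\ell+b_\theta(x)\ge\ell/2$.

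If $b_\theta(x)<-\ell/2$, take any unit vector $n$ and use the ball $\mathbb B(x-\ell n/8,\,3\ell/8)\subset L_\theta$, with $s=\ell/8$. ∎

### B. Proof of Theorem 1: Concentration

The proof has three steps.

- **Step 1:** We construct a bounded function $\psi_\theta$ with the sign of $f-\theta$, such that $\pi_h(\psi_\theta)\le0$ persists while $\theta$ decreases. A sign condition is unaffected by the unknown normalizer $Z$.
- **Step 2:** We show that a small mass on $L_a$ grows to mass $1-\delta$ on $L_{8a}$.
- **Step 3:** We apply Step 2, then Step 1, then Step 2 again.

**Step 1: The barrier.** Define
$$\bar\gamma=\min\Big\{\gamma,\frac{\varepsilon_\star}{64}\Big\},\quad r=\frac{\bar\gamma}{\lambda g},\quad \beta=\frac{\sigma^2}{r^2}=\frac{\gamma^3}{\bar\gamma^2},\quad m=1+\frac{10\beta}{\bar\gamma},\quad \eta=\frac{gr\beta}{16}.$$
Then $\beta/\bar\gamma=\max\{1,64^3u\}$. For a small enough $c$, the condition $u\le cd$ and (1) give
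$$\begin{gathered}r\le\frac{\ell}{64d},\qquad \gamma\le\beta\le\frac{\lambda\alpha}{256},\qquad \eta\ge\frac{\gamma^2}{16\lambda},\\ 11\le m\le11+10\cdot64^3u,\qquad m+1\le16d\le\frac{\ell}{4r}.\end{gathered}\tag{5}$$
Let
$$\varphi(t)=\begin{cases}-e^{-t},&t\ge0,\\ \tfrac12(1+t)_+^2-\tfrac32,&t<0,\end{cases}\qquad \psi_\theta=\varphi\Big(m+\frac{b_\theta}{r}\Big)-\varphi(m).$$
The function $\varphi$ takes values in $[-3/2,0]$. Its derivative lies in $[0,1]$ and is 1-Lipschitz.

**Lemma 6 (Barrier).** *Assume (5) and $\varepsilon\le\beta e^{-2m}/6$. Let $\alpha/10\le\theta'\le\theta\le9D$ with $\theta-\theta'\le\eta$. Then $\pi_{h-1}(\psi_\theta)\le0$ implies $\pi_h(\psi_{\theta'})\le0$.*

*Proof.* Put $w=e^{-\lambda(f-\theta)}$. We will prove the pointwise inequality
$$w\,\big(P\psi_{\theta'}+\tfrac32\varepsilon\big)\le\psi_\theta.\tag{6}$$
This suffices, because (4) then gives
$$\pi_h(\psi_{\theta'})\le\frac{\pi_{h-1}\big(w(P\psi_{\theta'}+\frac32\varepsilon)\big)}{\pi_{h-1}(w)}\le\frac{\pi_{h-1}(\psi_\theta)}{\pi_{h-1}(w)}\le0 .$$

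Fix $x$ and let $t=m+\max\{b_\theta(x),-\ell/4\}/r$. Since $\varphi$ is constant below $-1$, (5) gives $\psi_\theta(x)=\varphi(t)-\varphi(m)$. By Lemma 5(b) and (c),
$$P\psi_{\theta'}(x)\le\mathbb E\,\varphi(t+\zeta)-\varphi(m),\qquad \zeta=\sqrt\beta\,\langle n,\omega\rangle+\frac{\beta}{16}\Big(1+\frac{\|\omega\|^2}{d}\Big).$$
The second term of $\zeta$ is positive and has mean $\beta/8$. The bounds on $\varphi'$ therefore give, for all $t$,
$$\mathbb E\,\varphi(t+\zeta)\le\varphi(t)+\tfrac58\beta.\tag{7}$$

For $t\ge1$ and all real $z$, we have the sharper bound
$$\varphi(t+z)\le-e^{-t}\big(1-z+z^2/2-|z|^3\big).$$
If $t+z\ge0$, it follows from $e^{-z}\ge1-z+z^2/2-z^3/6$. If $t+z<0$, the left side is at most $-1$ and the bracket is at most $3/2$.

The two terms of $\zeta$ are uncorrelated, so $\mathbb E\zeta^2\ge\beta$. Minkowski's inequality and $\beta\le1/256$ give $\mathbb E|\zeta|^3\le(1.2\sqrt\beta)^3\le\beta/8$. Hence
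$$\mathbb E\,\varphi(t+\zeta)\le\varphi(t)-\tfrac14\beta e^{-t}\qquad(t\ge1).\tag{8}$$

If $|b_\theta(x)|>(m-1)r$, Lemma 5(a) and (5) give $\lambda|f(x)-\theta|\ge10\beta$. We now verify (6) in three regions.

- *$|b_\theta(x)|\le(m-1)r$.* Here $1\le t\le2m$, so (8) gives $P\psi_{\theta'}+\frac32\varepsilon\le\psi_\theta$. Also $w\psi_\theta\le\psi_\theta$, because $\psi_\theta$ has the sign of $f-\theta$.
- *$b_\theta(x)>(m-1)r$.* Here $\psi_\theta\ge e^{-m}/2$, so (8) gives $P\psi_{\theta'}+\frac32\varepsilon\le(1+\beta)\psi_\theta$. Also $w(1+\beta)\le e^{-10\beta}(1+\beta)\le1$.
- *$b_\theta(x)<-(m-1)r$.* Here $\psi_\theta\le e^{-m}-e^{-1}\le-1/5$, so (7) gives $P\psi_{\theta'}+\frac32\varepsilon\le\psi_\theta+\beta\le(1-5\beta)\psi_\theta$. Also $w(1-5\beta)\ge e^{10\beta}(1-5\beta)\ge1$.

In each region (6) follows. ∎

**Step 2: Amplification.**

**Lemma 7.** *There is a universal $c_1>0$ with the following property. Under Assumption 1, let $a>0$, $k=\min\{1,\lambda a\}$, $q\in(0,1]$ and $\delta'\in(0,1/2]$. Suppose that*
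$$\varepsilon\le c_1k\min\{q,\delta'\},\qquad \frac{Md\sigma^2}{a}\le c_1k\min\Big\{\delta',\frac1{\log(3/q)}\Big\}.$$
*Then $\pi_h(L_a)\ge q$ implies $\pi_{h+T}(L_{8a})\ge1-\delta'$, where*
$$T=T_1+T_2,\qquad T_1=\Big\lceil\frac3k\log\frac3q\Big\rceil,\qquad T_2=\Big\lceil\frac2k\log\frac{20}{\delta'}\Big\rceil.$$

*Proof.* Take $h=0$ and put $\varepsilon'=\varepsilon+33Md\sigma^2/a$. For small $c_1$ we have $\varepsilon\le kq/6$, $\varepsilon'\le k\delta'/120$ and $T\varepsilon'\le1/10$.

We first find a round with constant mass on $L_{5a}$. For $0\le j\le T_1$, let
$$a_j=2a+jMd\sigma^2/2\le3a,\qquad G_j=\pi_j\big((a_j-f)_+\big)/(3a).$$
Then $G_0\ge q/3$ and $G_j\le1$. Since $Pf\le f+Md\sigma^2/2$, Jensen's inequality gives $P(a_j-f)_+\ge(a_{j-1}-f)_+$. It also gives $1/Z(\pi_{j-1})=\nu_j(e^{\lambda f})\ge e^{\lambda\nu_j(f)}$. By (4),
$$G_j\ge e^{\lambda(\nu_j(f)-3a)}G_{j-1}-\varepsilon .$$
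If $\nu_j(f)\ge4a$ for all $1\le j\le T_1$, induction gives $G_{T_1}\ge(1+k/2)^{T_1}q/3>1$, which is impossible. So some $j_0\le T_1$ has $\nu_{j_0}(f)<4a$. Markov's inequality gives $\nu_{j_0}(L_{5a})\ge1/5$.

Next, fix a nondecreasing $C^{1,1}$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'\le2$ and $|\chi''|\le4$. Put $\chi_1=1-\chi(f/a-5)$ and $\chi_2=\chi(f/a-7)$. Since $\|\nabla f\|^2\le16Ma$ on $L_{8a}$, both functions have $(66M/a)$-Lipschitz gradients. Hence $|\pi_j(\chi_i)-\nu_j(\chi_i)|\le\varepsilon'$.

Both $\chi_1$ and $e^{-\lambda f}$ are nonincreasing functions of $f$, so tilting does not decrease the mean of $\chi_1$. Consequently $\nu_j(\chi_1)$ and $\pi_j(\chi_1)$ are at least $1/10$ for $j_0\le j\le T$.

Let $R_j=\pi_j(\chi_2)/\pi_j(\chi_1)$, so that $R_{j_0}\le10$. The values of $f$ on the supports of $\chi_1$ and $\chi_2$ differ by at least $a$. Thus
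$$R_j\le\frac{e^{-k}R_{j-1}+10\varepsilon'}{1-10\varepsilon'}\le e^{-k/2}R_{j-1}+20\varepsilon' .$$
Iterating gives $\pi_T(f>8a)\le R_T\le10e^{-kT_2/2}+60\varepsilon'/k\le\delta'$. ∎

**Step 3: Proof of Theorem 1.** By (5), the constants in (2) can be chosen so that $\varepsilon\le c_2\beta e^{-2m}$, for any prescribed universal $c_2\le1/6$. We will use that $\sqrt f$ is $\sqrt{M/2}$-Lipschitz.

Apply Lemma 7 with $(a,q,\delta')=(D,p,1/2)$. Its hypotheses follow from the third condition in (2). After $O(\log(2/p)/(\lambda\alpha))$ rounds we have $\pi_h(L_{8D})\ge1/2$. On $L_{8D}$,
$$b_{9D}\le-(3-\sqrt8)\sqrt{2D/M}\le-\ell/4,$$
so $\psi_{9D}=e^{-m}-3/2$ there. Elsewhere $\psi_{9D}\le e^{-m}$. Hence $\pi_h(\psi_{9D})\le0$.

By Lemma 6, we can lower the level to $\theta=\alpha/10$ in $\lceil9D/\eta\rceil=O(\lambda D/\gamma^2)$ rounds. Applying the lemma with $\theta'=\theta$, we keep $\pi_h(\psi_\theta)\le0$ in all later rounds.

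We have $\psi_\theta\ge e^{-m}/2$ on $\{b_\theta>r\}$ and $\psi_\theta\ge-3/2$ everywhere. It follows that $\pi_h(b_\theta\le r)\ge e^{-m}/4$. On $\{b_\theta\le r\}$,
$$\sqrt f\le\sqrt{\alpha/10}+r\sqrt{M/2}\le\sqrt{\alpha/8}.$$
So $\pi_h(L_{\alpha/8})\ge e^{-m}/4$ in all these rounds.

Finally, apply Lemma 7 at time $H-T$ with $(a,q,\delta')=(\alpha/8,e^{-m}/4,\delta)$. The hypotheses involving $\delta$ follow from (2). Those involving $q$ hold because $\varepsilon\le c_2\lambda\alpha e^{-m}$ and $\log(3/q)\le18d$, while (1) gives $Md\sigma^2/\alpha\le c\lambda\alpha/d$. This phase takes $O((u+\log(2/\delta))/(\lambda\alpha))$ rounds and yields $\pi_H(L_\alpha)\ge1-\delta$. ∎

### C. Proof of Theorem 2: Failure above the Curve

Rescale $x$ and $f$ so that $g=\alpha=1$. This preserves $\gamma$, $u$ and $\varepsilon_\star$. We now have $\lambda\le1$, $\ell\le1/20$, $R\ge32$ and $f(x)\ge\|x\|-\ell$. In particular, $L_1\subset\mathbb B(0,2)$. We may assume $\varepsilon\le1$, and we take $d$ large throughout.

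The proof has four steps.

- **Step 1:** The exact run $\hat\pi_t=\Phi^t\pi_0$ fails at early times, and at all times if the noise is large.
- **Step 2:** For smaller noise, we construct an approximate fixed point of $\Phi$ that has almost no mass on $L_1$.
- **Step 3:** We steer the run to this fixed point, which proves (a).
- **Step 4:** We prove (b) by injecting mass at one point.

For a starting point $x$ and independent standard Gaussians $\omega_i$, let
$$X_j=x+\sigma(\omega_1+\dots+\omega_j),\qquad A_t=\lambda\sum_{j=0}^{t-1}f(X_j),\qquad W_t=\mathbb E\,e^{-A_t}.$$
Then $\mu_t:=\Phi^t\delta_x$ is the law of $X_t$ under the weight $e^{-A_t}/W_t$, and $Z(\mu_t)=W_{t+1}/W_t$.

As a function of the $\omega_i$, the variable $A_t$ has squared Lipschitz constant at most
$$V_t=2\lambda^2\sigma^2\sum_{i<t}i^2\le(\gamma t)^3 .$$
Gaussian concentration [17, Theorem 5.5] states that such a function satisfies $\mathbb E\,e^{s(A_t-\mathbb EA_t)}\le e^{s^2V_t/2}$ for all real $s$. Together with the Jensen and Cauchy–Schwarz inequalities, this gives
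$$0\le\log W_t+\mathbb EA_t\le V_t/2,\qquad \mu_t(E)\le e^{V_t}\,\mathbb P(X_t\in E)^{1/2}.\tag{9}$$

**Step 1: The exact run.**

**Lemma 8.** *If $t\le d/(200\lambda)$, then $\hat\pi_t(\mathbb B(0,8))\le2^{-d}$ and $Z(\hat\pi_t)\le e^{-6\lambda}$.*

*Proof.* Fix the $\omega_i$, and let $E$ be the set of starting points $x\in\mathbb B(0,R)$ for which $\|X_t\|\le8$. If $E$ is nonempty, choose a ball $B\subset\mathbb B(0,R)$ of radius $32$ that meets it. Any point of $E$ is within distance $80$ of any point of $B$, and $A_t$ is $\sqrt2\lambda t$-Lipschitz in $x$. Therefore
$$\int_Ee^{-A_t}dx\le4^{-d}e^{120\lambda t}\int_Be^{-A_t}dx\le2^{-d}\int_{\mathbb B(0,R)}e^{-A_t}dx .$$
Averaging over the $\omega_i$ proves the first claim. Since $f\ge7$ outside $\mathbb B(0,8)$,
$$Z(\hat\pi_t)\le e^{-7\lambda}\big(1+2^{-d}(e^{7\lambda}-1)\big)\le e^{-6\lambda}.\qquad∎$$

Put $\varrho=\gamma d^{2/3}/\lambda$. Suppose that $\varrho\ge200$, and let $T=\max\{1,\lfloor d^{1/3}/\gamma\rfloor\}$. Then $d\sigma^2T\ge\varrho^2/2$. Also $V_T\le d$, using $V_1=0$ when $T=1$.

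The ball $\mathbb B(0,2)$ has volume at most $(8\pi e/d)^{d/2}$. Bounding the Gaussian density by its maximum and using (9), we get, for every starting point,
$$\mu_T(L_1)\le e^d\,(8e/\varrho^2)^{d/4}\le2^{-d}.$$
For $t\ge T$, the policy $\hat\pi_t$ is a mixture of such laws. For $t<T$, we have $t\le d/(200\lambda)$, so Lemma 8 applies. The exact run therefore proves both (a) and (b).

From now on, assume $\varrho<200$.

**Step 2: An approximate fixed point.** Fix the starting point $x^\circ=(3,0,\dots,0)$ and put $T_\star=10^{-6}d^{1/3}/\gamma$, with $T_\star=\infty$ if $\sigma=0$. Then $T_\star\ge cd/\lambda$. For $t\le T_\star$ we have $\sigma^2t\le1/(10d)$ and $V_t\le10^{-18}d$.

Since $\mathbb E\,e^{\|\omega\|^2/4}=2^{d/2}$, (9) gives $\mu_t(\|x-x^\circ\|\ge s)\le e^{-ds^2}$ for all $s\ge1$. Hence
$$\mu_t(L_1)\le e^{-d},\qquad\mu_t(f)\le5,\qquad Z(\mu_t)\ge e^{-5\lambda}\qquad(t\le T_\star).\tag{10}$$

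**Lemma 9.** *Some mixture $\bar\mu$ of the laws $\mu_t$ with $t\le T_\star$ satisfies*
$$d_{\rm TV}(\Phi\bar\mu,\bar\mu)\le C\varepsilon_\star u^{1/3}e^{-cu}+C\lambda e^{-cd}.$$

*Proof.* If $\sigma=0$, take $\bar\mu=\delta_{x^\circ}$. Otherwise, for an integer $T\in[1,T_\star]$, define
$$a_t=W_t\,W_T^{-t/T},\qquad N=\sum_{t=0}^{T-1}a_t,\qquad\bar\mu=\frac1N\sum_{t=0}^{T-1}a_t\mu_t .$$
We have $a_0=a_T=1$ and $a_tZ(\mu_t)=W_T^{1/T}a_{t+1}$. It follows that $\Phi\bar\mu=N^{-1}\sum_{t=1}^{T}a_t\mu_t$, and so
$$d_{\rm TV}(\Phi\bar\mu,\bar\mu)\le1/N .$$

It remains to choose $T$ so that $N$ is large. Let $F_j=\mathbb Ef(X_j)$ and $\bar F_t=t^{-1}\sum_{j<t}F_j$. Both sequences are nondecreasing, because $f$ is convex. By (9),
$$\log a_t\ge\frac tT\Big(\lambda T(\bar F_T-\bar F_t)-\tfrac12(\gamma T)^3\Big)\qquad(1\le t\le T).\tag{11}$$

*Case $M<\infty$ and $u\le1$.* Take $T=\lceil1/\gamma\rceil\le2/\gamma\le T_\star$. Then $a_t\ge e^{-4}$ for all $t$, so $1/N\le e^4\gamma=e^4\varepsilon_\star u^{1/3}$.

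*Case $M=\infty$ or $u>1$.* Let $T$ be the largest even integer not exceeding $\min\{1/(128\varepsilon_\star),T_\star\}$. It is at least half of this minimum.

Let $\omega'$ be a standard Gaussian in $\mathbb R^{d-1}$, and put $U=\sigma\sqrt T\|\omega'\|$ and $s=\sigma\sqrt{dT}$. The derivative of $v\mapsto\phi(\sqrt v)$ is $1/(2\max\{\ell,\sqrt v\})$. The first summand of (3) has nondecreasing expectation along the walk. So, for $0\le j<T/2$,
$$F_{j+T/2}-F_j\ge\mathbb E\,\frac{U^2}{4\max\{\ell,U\}}\ge\frac{s^2}{32\max\{\ell,s\}},$$
where we used $\mathbb P(U\ge s/2)\ge1/2$.

We also have $\bar F_T-\bar F_{T/2}=T^{-1}\sum_{j<T/2}(F_{j+T/2}-F_j)$. For $1\le t\le T/2$, this yields
$$\lambda T(\bar F_T-\bar F_t)\ge\frac{\lambda Ts^2}{64\max\{\ell,s\}}=\frac{(\gamma T)^3}{64}\min\Big\{\frac1{\varepsilon_\star T},\ \frac{\sqrt d}{(\gamma T)^{3/2}}\Big\}\ge2(\gamma T)^3 .$$
Using (11) for $T/4\le t\le T/2$, we obtain $N\ge\frac T4\exp((\gamma T)^3/4)$.

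If $T\ge1/(256\varepsilon_\star)$, this gives $1/N\le C\varepsilon_\star e^{-cu}$. Otherwise $T\ge T_\star/2$, and it gives $1/N\le C\lambda e^{-cd}$. ∎

**Step 3: Proof of (a).** Choose the constants so that $d_{\rm TV}(\Phi\bar\mu,\bar\mu)\le\varepsilon/2$ and $\varepsilon\ge4\lambda e^{-d/1000}$. We construct a run of the form
$$\pi_t=(1-p_t)\hat\pi_t+p_t\bar\mu,\qquad p_0=0 .$$
Its exact update is $\Phi\pi_t=(1-p')\hat\pi_{t+1}+p'\Phi\bar\mu$. The odds of $p'$ equal the odds of $p_t$ multiplied by $Z(\bar\mu)/Z(\hat\pi_t)$. Setting $p_{t+1}=\min\{1,p'+\varepsilon/2\}$ therefore defines an $\varepsilon$-run.

Let $n=\lceil\lambda^{-1}\log(1+4\lambda/\varepsilon)\rceil$. Then $2n\le d/(200\lambda)$ and $\frac\varepsilon2\sum_{j<n}e^{\lambda j}\ge1$. By Lemma 8 and (10), we have $Z(\bar\mu)/Z(\hat\pi_t)\ge e^\lambda$ for $t\le2n$.

Suppose that $p_{2n}<1$. For $t<2n$, the odds $o_t=p_t/(1-p_t)$ then satisfy
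$$o_{t+1}\ge e^\lambda o_t+\frac\varepsilon2,\qquad\frac1{o_{t+1}}\le\frac{e^{-\lambda}}{o_t}-\frac\varepsilon2 .$$
The first inequality gives $o_n\ge1$. The second then gives $1/o_{2n}\le0$, a contradiction.

Hence $\pi_t=\bar\mu$ for all $t\ge2n$. Lemma 8 and (10) now give $\pi_t(L_1)\le2^{-d}$ for every $t$.

**Step 4: Proof of (b).** If $H\le d/(200\lambda)$, use the exact run. Otherwise use
$$\pi_h=(1-\varepsilon)\Phi\pi_{h-1}+\varepsilon\delta_{x^\circ},$$
and put $n=\lceil1/\lambda\rceil\le\min\{H,T_\star\}$. Every normalizer is at most $1$, so, as measures,
$$\pi_H\ge\varepsilon\sum_{t<n}(1-\varepsilon)^tW_t\mu_t .$$
By (10), each term has $W_t\ge e^{-5}$ and $\mu_t(L_1)\le1/2$. Therefore
$$\pi_H(f>1)\ge\tfrac12e^{-5}\big(1-(1-\varepsilon)^n\big)\ge\tfrac14e^{-5}\min\{1,\varepsilon/\lambda\}>\delta .\qquad∎$$

### D. Proof of Proposition 4: Noise Schedules

Put $a=(d-2)/4$ and $\rho^2=4\alpha/M$, and define
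$$v(x)=(\rho/\|x\|)^a,\qquad\psi=v^2-v\ge-\tfrac14,\qquad w=e^{-\lambda(f-2\alpha)} .$$
Note that $f=2\alpha v^{-2/a}$. We choose the errors so that $\pi_h(w\psi)\le0$ for every $h$.

On $L_{8\alpha}$ we have $e^{-6}\le w\le e^2$ and $v\ge2^{-a}$. Direct integration gives $\pi_0(v^2)\le2\cdot4^{-a}$. Hence $\pi_0(w\psi)\le0$ for large $d$.

**Step 1: Noise preserves the sign.** Away from the origin,
$$\Delta\psi=-\frac{a^2(4v^2-3v)}{\|x\|^2}\le-\frac{3a^2}{\|x\|^2}\,\psi\le-\frac{3a^2}{\rho^2}\,\psi .$$
The last step holds because $\psi$ has the sign of $\rho-\|x\|$.

A Brownian motion $B_t$ started away from the origin never hits it. So $e^{3a^2t/(2\rho^2)}\psi(B_t)$ is a local supermartingale. It is bounded below on bounded time intervals, and is therefore a supermartingale.

The inequality $\pi_{h-1}(w\psi)\le0$ means $\nu_h(\psi)\le0$. We conclude that $\mu:=\nu_h*\mathcal N(0,\sigma_h^2I)$ satisfies $\mu(\psi)\le0$, whatever the value of $\sigma_h$.

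**Step 2: The error offsets the next tilt.** Let $\tau=16\lambda\alpha/a$. For $v\ge1$,
$$w-1\le4\lambda(2\alpha-f)\le\tau\log v .$$
For $v<1$,
$$(w-1)\psi\le2\lambda\alpha\,(v^{1-2/a}-v)\le4\lambda\alpha/a .$$
Together these give
$$w\psi\le\psi+\tau\,(1+v^2\log_+v).\tag{12}$$

For large $d$ we may assume $4\tau\le\varepsilon<1$. Define $\pi_h$ by removing from $\mu$ the mass $\varepsilon$ with the largest values of $v$, and placing it at a point where $v=1/2$. Let $v_0$ be the removal threshold.

If $v_0\le1$, then $\psi\le0$ holds $\pi_h$-almost surely. So $\pi_h(\psi)\le0$ and $\pi_h(w\psi)\le0$. If $v_0>1$, then
$$\pi_h(\psi)\le-\varepsilon(v_0^2-v_0)-\varepsilon/4\le-\varepsilon(\log v_0+1/4).$$
In both cases $\pi_h(v^2)\le\pi_h(v)$, so $\pi_h(v^2)\le1$ by Cauchy–Schwarz. In the second case, (12) now gives
$$\pi_h(w\psi)\le-\varepsilon(\log v_0+1/4)+\tau(1+\log v_0)\le0 .$$
This closes the induction. Since $v^2\ge2^a$ on $L_\alpha$, Markov's inequality gives $\pi_h(L_\alpha)\le2^{-a}$. ∎
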